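# Pairwise Interactions under Generic Priors Bound the Tree Rank of Every CPT

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a non-impeding noisy-AND tree (NAT) can be read from the interactions between pairs of its causes. We show that pairwise interactions reveal tree structure in every conditional probability table (CPT), provided that they are measured exactly and under generic independent priors. Across any bipartition of the variables, let r be the rank of the full table and h be the rank of the block of pairwise interactions. We prove that $h+1\le r\le 2^{16h^2}$, regardless of the number of variables and their domain sizes. Exponential growth cannot be avoided.

Consequently, if a CPT has an unknown tree whose bipartitions have rank at most R, a tree of rank $2^{O(R^4)}$ can be extracted from the pairwise interactions alone. The time is bounded by a polynomial that does not depend on R. Unless FPT = W[1], no deterministic fixed-parameter algorithm guarantees a rank polynomial in R. The inequality also implies that a family of CPTs admits exact inference on trees with boundedly many smooth real-valued messages per link if and only if R is bounded.

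## Introduction

We study how much the pairs of causes in a Bayesian network (BN) CPT tell about the whole table. The table is exponential in the number of causes, but inference with it is efficient if it factorizes along a tree with small hidden variables. Noisy-OR (Pearl 1988) and NAT models (Xiang 2012) factorize in this way. To exploit such a factorization, one must first find the tree.

For NATs, Xiang (2017) finds the tree from a matrix of pairwise causal interactions (PCIs). He proves that a bipartition of the causes respects the subtrees of the final gate exactly when the corresponding block of the matrix is uniform. The argument depends on the two NAT gate types, and patterns that come from no NAT are left for further research. This suggests a general question. If the pairwise interactions across a bipartition are simple, must the interactions of all orders be simple as well?

The search for a tree has also been studied for general tables. Ballani and Grasedyck (2014) merge groups of variables according to rank, without a recovery guarantee. For chains, Bhargava et al. (2024) prove that finding the best variable order is NP-hard, and give algorithms for generic models. Ramya and Shastri (2025) prove hardness of approximation. Recent learners for tree tensor networks take the tree as given (Cedillo Vayson de Pradenne and Cotler 2026) or assume a gapped network (Cohen 2026). Good trees can be found for symmetric submodular cut functions (Oum and Seymour 2006; Korhonen and Oum 2026), but the logarithm of table rank is not submodular (Cadney et al. 2014).

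Our main result, Theorem 2, answers the question positively for every CPT. We measure an interaction by a covariance, and the complexity of a block by its rank. Only the priors under which the covariances are measured must be generic. The CPT is arbitrary and may contain zeros, deterministic relations and cancellations. The case of rank zero is a known factorization test for multilinear polynomials (Shpilka and Volkovich 2010). We know of no published bound for higher rank.

The theorem replaces an exponentially large table by a matrix of quadratic size, and table rank by a submodular function. We use it to extract trees in polynomial time, and to determine which CPTs admit inference by bounded smooth messages.

## Background

Let V be a set of $n\ge2$ discrete variables, each with at most d values. Let $\phi$ be a nonnegative function of their configurations that is not identically zero. For a CPT with effect e and causes C, take $V=C\cup\{e\}$ and $\phi=P(e|C)$. When e is binary, one may instead take $V=C$ and $\phi=P(e^+|C)$, as our examples do.

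**Definition 1** *For $X\subseteq V$, the table rank $r(X)$ is the rank of $\phi$ as a matrix, with rows indexed by the configurations of X and columns by those of $V\setminus X$.*

*A tree is a rooted binary tree whose leaves are the variables. Each node is identified with the set of leaves below it. The rank of a tree is the largest $r(X)$ over its nodes. The tree rank R of $\phi$ is the smallest rank of a tree.*

Tree rank measures the cost of the best factorization. Suppose that $\phi$ is a marginal of a product of potentials, possibly with hidden variables, and that the product has a junction tree with at most B configurations per cluster. Then $R\le B$, since fixing a cluster separates its branches. Conversely, a tree of rank R gives a factorization with one hidden variable of at most R values per node (Lemma 3). Its potentials may be negative, as in the factorization of noisy-MAX by Díez and Galán (2003).

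Give a positive weight $a_{vs}$ to each value s of each variable v. The weights of a cause act as its prior, and those of an effect act as soft evidence. Summing over configurations c of V, define

$$F(a)=\sum_c\phi(c)\prod_{v\in V}a_{vc_v},\qquad P_a(c)=\frac{\phi(c)\prod_v a_{vc_v}}{F(a)}.$$

The polynomial F is *multi-affine*: it has degree at most one in each weight.

**Definition 2** *The numerical PCI matrix A at weights a has a row and a column for each variable-value pair. For $u\ne v$,*

$$A_{us,vt}=P_a(u=s,v=t)-P_a(u=s)P_a(v=t).$$

*Entries with $u=v$ are zero. The pairwise rank $h(X)$ is the rank of the block $A[X,V\setminus X]$, whose rows belong to X and whose columns belong to $V\setminus X$.*

*The pairwise width of a tree is the largest $h(X)$ over its nodes. The pairwise width of A is the minimum over all trees.*

When $\phi=P(e^+|C)$, an entry is the covariance of two initially independent causes after the effect is observed. It measures explaining away (Wellman and Henrion 1993). Differentiation gives, for $u\ne v$,

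$$A_{us,vt}=a_{us}a_{vt}\,\frac{\partial^2\log F}{\partial a_{us}\,\partial a_{vt}}.\tag{1}$$

**Definition 3** *Weights are generic for $\phi$ if every $h(X)$ attains its maximum over all positive weights.*

After multiplication by $F^2$, the entries of A are polynomials of degree at most 2n. For each bipartition, the maximum is therefore attained outside the zero set of a nonzero polynomial of degree at most $2n^2d$. Hence, for every $\phi$, almost all weights are generic. Scaling all weights of one variable does not change A, so the same holds for normalized priors. By the Schwartz–Zippel bound, independent uniform weights from $\{1,\dots,M\}$ are generic with probability at least $1-2^nn^2d/M$.

## Bipartition in General CPTs

**Example 1** *Consider a NAT with a binary effect. Let X consist of the causes in some of the subtrees that feed one gate. If a cause in X is active, the corresponding row of the table is an affine function of the success probability produced by X. One more row arises when all of X is inactive. Hence $r(X)\le3$. Splitting each gate into two-input gates shows that $R\le3$.*

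The first theorem transfers such a bound to the PCI matrix.

**Theorem 1** *For all positive weights and every $X\subseteq V$, we have $h(X)\le r(X)-1$.*

Proof: Write $P_a$ as a matrix P across the bipartition. Its rank is $r(X)$, since it is obtained from $\phi$ by scaling rows and columns. Let $\mathbf 1$ denote an all-ones vector and put $P'=P-(P\mathbf 1)(\mathbf 1^TP)$. The kernel of $P'$ contains that of P. Since $\mathbf 1^TP\mathbf 1=1$, it also contains $\mathbf 1$, which is not in the kernel of P. Hence $P'$ has rank at most $r(X)-1$. The block $A[X,V\setminus X]$ is obtained by summing rows and summing columns of $P'$. □

The converse fails for special weights.

**Example 2** *Let $s,t\in\{0,1\}^\ell$ and $z_1,z_2,z_3\in\{0,1\}$ be the causes. Let $\phi=1$ if $s\cdot t+z_1+z_2+z_3$ is even, and $\phi=0$ otherwise. Under uniform priors, fixing two causes leaves some $z_i$ free, so $A=0$. Yet the table rank between s and the other causes is $2^\ell$, because differences of columns form a Hadamard matrix.*

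Under generic weights, interactions of high order cannot be hidden in this way.

**Theorem 2** *For every $\phi$, all generic weights, and every $X\subseteq V$,*

$$r(X)\le 2^{16\,h(X)^2}.$$

The proof uses two lemmas. Write $r=r(X)$ and $h=h(X)$. Let x list the weights of X and y list the remaining weights. By (1), the mixed Hessian $(\partial^2\log F/\partial x_i\partial y_j)$ has rank at most h at all positive weights, with equality on a dense open set.

Write $\partial_j=\partial/\partial y_j$. For a set J of indices, write $\partial^J=\prod_{j\in J}\partial_j$. Regard each $\partial^JF$ as a polynomial in x over the field $\mathbb R(y)$ of rational functions. Let $D(t)$ be the dimension, over this field, of the span of all $\partial^JF$ with $|J|\le t$. Equivalently, $D(t)$ is the largest real dimension obtained by substituting a point for y. This maximum is attained on a dense open set of points.

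The first lemma bounds $D(t)$ without reference to the number of variables.

**Lemma 1** *If $h\ge1$ and $t\ge1$, then $D(t)\le 8^h(2h)^{t-1}$.*

Proof: Put $g=\log F$ and $\xi_j=\partial_jg$. Choose a positive point $(x^0,y^0)$ at which the mixed Hessian has rank h and the real space

$$U=\operatorname{span}\{\partial^JF(\cdot,y^0):|J|\le t\}$$

has dimension $D(t)$. Number the coordinates so that the leading $h\times h$ minor of the mixed Hessian is nonzero there.

*Change of coordinates.* Let $q=(\xi_1,\dots,\xi_h)$ and $z=(x_{h+1},x_{h+2},\dots)$. By the inverse function theorem, $(q,z,y)$ is a smooth coordinate system near $(x^0,y^0)$. Restrict attention to a small box in these coordinates.

Since the mixed Hessian has rank h throughout the box, the x-gradient of each $\xi_j$ is a combination of those of $\xi_1,\dots,\xi_h$. Hence $\xi_j$ does not change when z varies with q and y fixed. Let $\mathcal K$ be the ring of smooth functions on the box that depend only on $(q,y)$. Then $\xi_j\in\mathcal K$ for every j.

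*Form of the derivatives.* The symbol $\partial_j$ continues to mean differentiation with x fixed. For each multi-index $\alpha$ on $y_1,\dots,y_h$ with $|\alpha|\ge2$, put $u_\alpha=\partial^\alpha g$ and give it *grade* $|\alpha|-1$. The grade of a monomial in the $u_\alpha$ is the sum of the grades of its factors. Let $M_w$ consist of the combinations, with coefficients in $\mathcal K$, of monomials of grade at most w. Thus $M_0=\mathcal K$ and $M_wM_{w'}\subseteq M_{w+w'}$. We claim that

$$\partial_jM_w\subseteq M_{w+1}\quad\text{for all }j\text{ and }w.\tag{2}$$

For $c\in\mathcal K$, the chain rule gives

$$\partial_jc=c_{y_j}+\sum_{b=1}^h c_{q_b}\,\partial_j\xi_b.\tag{3}$$

Here subscripts denote derivatives in the new coordinates, and these derivatives lie in $\mathcal K$.

First let $j\le h$. Then $\partial_j\xi_b$ is a $u_\alpha$ of grade one, and $\partial_j$ takes each $u_\alpha$ to one of the next grade. Equation (3) and the product rule give (2) for these j.

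Now let j be arbitrary. Mixed derivatives of g commute and $\xi_j\in M_0$. By the case just proved,

$$\partial_j\xi_b=\partial_b\xi_j\in M_1\quad(b\le h),\qquad \partial_ju_\alpha=\partial^\alpha\xi_j\in M_{|\alpha|}.$$

Equation (3) and the product rule now give (2) for all j.

For $j\notin J$,

$$\frac{\partial^{J\cup\{j\}}F}{F}=\partial_j\!\left(\frac{\partial^JF}{F}\right)+\xi_j\,\frac{\partial^JF}{F}.$$

The ratio $\partial^JF/F$ lies in $M_0$ when $|J|\le1$. By induction, it lies in $M_{t-1}$ when $|J|\le t$.

*Number of monomials.* Let $e_1,\dots,e_N$ be the monomials of grade at most $t-1$. At most $h^{s+1}$ of the $u_\alpha$ have grade s. Put $\theta=1/(2h)$ and sum $\theta^{\text{grade}}$ over all monomials. Since $1-\beta\ge4^{-\beta}$ for $0\le\beta\le1/2$,

$$N\theta^{t-1}\le\prod_{s\ge1}(1-\theta^s)^{-h^{s+1}}\le4^{\sum_{s\ge1}h^{s+1}\theta^s}=4^h.$$

Hence $N\le4^h(2h)^{t-1}$.

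*Restriction to slices.* Set $y=y^0$. Every $p\in U$ satisfies

$$p/F=\sum_{i=1}^Nc_i(q)\,e_i(q,z)$$

for some functions $c_i$. Let $E_q$ be the real span of the functions $e_i(q,\cdot)$. Choose $q^*$ to maximize its dimension $\rho\le N$. Choose points $z^1,\dots,z^\rho$ so that the matrix $(e_i(q^*,z^l))$ has rank $\rho$. The rank remains $\rho$ for q near $q^*$. For such q, since $\dim E_q\le\rho$, a member of $E_q$ that vanishes at all the $z^l$ is zero.

Suppose that $p\in U$ and that $p(x_1,\dots,x_h,z^l)$ is the zero polynomial for every l. Then $p/F$ vanishes at every $(q,z^l)$ in the box. It therefore vanishes for all z and all q near $q^*$. This is an open set of points x, so $p=0$.

Restriction to the $\rho$ slices is thus an injective linear map on U. Each restriction is multi-affine in $x_1,\dots,x_h$ and lies in a space of dimension $2^h$. Hence $D(t)\le2^hN\le8^h(2h)^{t-1}$. □

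The bound in Lemma 1 grows with t. The next lemma allows a single value of t to control all the others. It is a version of the cone-closed bases of Forbes, Ghosh, and Saxena (2018).

**Lemma 2** *There is a family $\mathcal B$ of exactly r index sets, closed under taking subsets, that has $D(t)$ members of size at most t for every t.*

Proof: Order the index sets by size, breaking ties by $\sum_{j\in J}2^j$. Put J into $\mathcal B$ if $\partial^JF$ is not in the $\mathbb R(y)$-span of the earlier derivatives. Then $\mathcal B$ has $D(t)$ members of size at most t.

By Taylor expansion, the y-derivatives of all orders at any one point span the same space as all the polynomials $F(\cdot,y)$. This is the column space of the table, so $|\mathcal B|=r$.

Suppose that $J\notin\mathcal B$ and $j\notin J$. Write $\partial^JF=\sum_{I<J}\lambda_I(y)\,\partial^IF$ and apply $\partial_j$. Since F is multi-affine, $\partial_j\partial^IF=0$ when $j\in I$. The remaining terms involve the sets I, and the sets $I\cup\{j\}$ with $j\notin I$. All of these precede $J\cup\{j\}$. Hence $J\cup\{j\}\notin\mathcal B$. □

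Proof of Theorem 2: If $h=0$, the mixed Hessian vanishes at all positive weights. Then F is a function of x times a function of y, and $r=1$.

Let $h\ge1$ and $m=16h^2$. By Lemma 1,

$$D(h)\le(16h)^h=(m/h)^h\le\binom mh.$$

We use the following case of the Kruskal–Katona theorem (Kruskal 1963; Katona 1968). If $1\le s\le m$ and a family closed under subsets has at most $\binom ms$ members of size s, then it has at most $\binom m{s+1}$ members of size $s+1$. Applying this to $\mathcal B$ for $s=h,\dots,m$ gives

$$r=|\mathcal B|\le D(h)+\sum_{s=h+1}^m\binom ms\le2^m.\qquad\square$$

Theorems 1 and 2 hold for all bipartitions at the same generic weights. They therefore apply to whole trees.

**Corollary 1** *At generic weights, every tree of pairwise width w has rank between $w+1$ and $2^{16w^2}$. If A has pairwise width k, then $k+1\le R\le2^{16k^2}$.*

The following example shows that both Theorem 2 and Corollary 1 require an exponential.

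**Example 3** *Take $\ell\ge2$ binary address causes and $2^\ell$ binary data causes. Let $\phi$ be the value of the addressed data cause. If X is the set of address causes, then $r(X)=2^\ell$. However, $h(X)\le\ell$, since the two rows of A for a binary cause are negatives of each other.*

*Let G be the probability of the effect as a function of the probabilities that the causes are active. Up to scaling and repetition of rows and columns, the PCI entries are $GG_{ij}-G_iG_j$, where subscripts denote derivatives. Since $G_{ij}=0$ for two data causes, every block has rank at most $\ell+1$. Thus $k\le\ell+1$.*

*On the other hand, every tree has a bipartition with at least $\ell/3$ address causes on each side. Write an address as $(\alpha,\beta)$, with left part $\alpha$ and right part $\beta$. Either each $\alpha$ has a completion whose data cause is on the right, or each $\beta$ has a completion whose data cause is on the left. By symmetry, assume the former. Set the left data causes to zero and take one row for each $\alpha$. For each $\alpha$, take the column that supplies its completion and activates only the corresponding data cause. The result is an identity matrix, so $R\ge2^{\ell/3}$.*

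## Tree Identification by PCI Matrices

By Corollary 1, it suffices to find a tree of small pairwise width. The function h satisfies $h(\emptyset)=0$ and $h(X)=h(V\setminus X)$. Like every cut-rank function, it is submodular (Oum and Seymour 2006):

$$h(X\cap Z)+h(X\cup Z)\le h(X)+h(Z).\tag{4}$$

We follow the splitting scheme of Oum and Seymour, which tries exponentially many divisions of a set of independent columns. To avoid that enumeration, we minimize h minus a sum of signs, an idea of Svitkina and Fleischer (2011). We take the signs from a Hadamard matrix rather than at random.

SplitByPci divides a set X with $|X|\ge2$ into two parts, given a trial width $k\ge1$. It returns null only if k is too small. A variable *owns* the columns of A indexed by its values.

**Algorithm 1** *SplitByPci(X, A, k)*

1. let $m=2^p$ be the least power of two with $m\ge5k^2$;
2. if $h(X)<m$, pick $v\in X$ and return $(\{v\},X\setminus\{v\})$;
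3. select m linearly independent columns of $A[X,V\setminus X]$;
4. index the selected columns by $z\in\{0,1\}^p$;
5. for each nonzero $u\in\{0,1\}^p$, do
6. &emsp;let $w_u(Z)$ be the sum of $(-1)^{u\cdot z}$ over selected columns z owned by Z;
7. &emsp;find $Z\subseteq V$ that minimizes $h(Z)-w_u(Z)$;
8. &emsp;if $h(Z)<w_u(Z)$, return $(X\cap Z,X\setminus Z)$;
9. return null;

SetTreeByPci raises the trial width until every split succeeds.

**Algorithm 2** *SetTreeByPci(V, A)*

1. $k=\max(1,\max_{v\in V}h(\{v\}))$;
2. init T with the single node V;
3. while T has a leaf X with $|X|\ge2$, do
4. &emsp;call SplitByPci(X, A, k);
5. &emsp;if the result is null, set $k=k+1$ and go to line 2;
6. &emsp;add the two returned sets to T as children of X;
7. return T;

**Example 4** *Let A have pairwise width one and let $k=1$, so that $m=8$. If line 3 of SplitByPci is reached, some node Z of an optimal tree owns three, four or five selected columns. The squares of the seven sums $w_u(Z)$ add up to at least 15, so one sum has magnitude at least two. Since $h(Z)\le1$, either Z or its complement passes the test in line 8.*

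## Soundness Analysis

Theorem 3 extends the reasoning of Example 4 to every width.

**Theorem 3** *Let A be a rational PCI matrix of pairwise width $k^\ast$. SetTreeByPci halts in time polynomial in the size of A and returns a tree of pairwise width at most $11(k^\ast)^2$. If the weights are generic, the tree has rank at most $2^{1936(R-1)^4}$.*

Proof: We first examine the returned splits. Suppose that line 8 of SplitByPci succeeds with a set Z that owns b selected columns. Since $w_u(V)=0$,

$$h(Z)<w_u(Z)\le\min(b,m-b).$$

The other $m-b$ selected columns lie outside $X\cup Z$ and are independent on the rows of X. Hence $h(X\cup Z)\ge m-b$. By (4),

$$h(X\cap Z)\le h(X)+h(Z)-(m-b)<h(X).$$

The same argument for $V\setminus Z$ gives $h(X\setminus Z)<h(X)$. In particular, neither part equals X, so both are nonempty.

If line 2 returns, then $h(\{v\})\le k$ and $h(X\setminus\{v\})\le h(X)+h(\{v\})<m+k$. By induction from $h(V)=0$, every node built with trial width k satisfies $h(X)<m+k\le11k^2$.

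Next, we show that null is never returned when $k\ge k^\ast$. Each variable v owns at most $h(\{v\})\le k\le2m/3$ selected columns. Descend an optimal tree, always entering the child that owns more selected columns. Stop at the first node Z that owns $b\le2m/3$ of them. Then $b>m/3$ and $h(Z)\le k$. Parseval's identity gives

$$\sum_{u\ne0}w_u(Z)^2=mb-b^2\ge2m^2/9.$$

Hence some nonzero u has $w_u(Z)^2>2m/9>k^2$. Either Z or its complement makes the objective in line 7 negative.

The initial trial width is at most $\max(1,k^\ast)$, because singletons occur in every tree. So is the final one. This proves the width bound for $k^\ast\ge1$. If $k^\ast=0$, then $A=0$ and every tree has width zero.

There are at most nd trials, each with fewer than n splits. Whenever line 3 is reached, $m\le h(X)\le nd$. The objective in line 7 is submodular, so it can be minimized in polynomial time with polynomially many evaluations (Schrijver 2000). Each evaluation is a matrix rank computation. Hence the total time is polynomial.

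The last assertion follows from Corollary 1. □

Once the tree is known, its parameters follow by interpolation. The method is standard (see Beimel et al. 2000), and we include it for completeness.

**Lemma 3** *A tree of rank $\rho$ gives an exact factorization of $\phi$ into real potentials, with a hidden variable of $r(X)$ values at each node X. Given the tree and exact evaluations of F, the factorization can be found with probability at least $1-\delta$ by $\mathrm{poly}(n,d,\rho)$ evaluations and arithmetic operations. The weights used are nonnegative integers of $O(n\log(2d)+\log(1/\delta))$ bits.*

Proof: Let $L(X)$ be the span of the polynomials obtained from F by fixing the weights outside X. Its dimension is $r(X)$. If X has children $X_1$ and $X_2$, then $L(X)\subseteq L(X_1)\otimes L(X_2)$. Choose a basis at each node, taking F at the root. Expand each basis element in products of basis elements of the children. These coefficient arrays, together with the coefficients of the bases at the leaves, are the required potentials.

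To compute them, draw weight vectors $a^1,b^1,a^2,b^2,\dots$ with independent uniform entries from $\{1,\dots,\lceil2n^2d^{2n}/\delta\rceil\}$. For a non-root node X, consider

$$\det\big(F(a^i_X,b^j_{V\setminus X})\big)_{i,j\le s}.$$

For $s\le r(X)\le d^n$, this is a nonzero polynomial of degree at most sn. For $s=r(X)+1$, it is zero. By the Schwartz–Zippel bound, with probability at least $1-\delta$ none of the nonzero determinants vanishes at the drawn weights.

The first zero determinant then reveals $r(X)$. The polynomials $F(\cdot,b^j_{V\setminus X})$ with $j\le r(X)$ form a basis of $L(X)$, and evaluation at the $a^i_X$ with $i\le r(X)$ is injective on $L(X)$. Evaluation at the pairs $(a^i_{X_1},a^{i'}_{X_2})$ therefore gives a nonsingular linear system for each expansion. At a leaf, evaluation at indicator vectors gives the coefficients. □

A better tree is obtained if the time may depend on R. Korhonen and Oum (2026) find a tree of width at most k, if one exists, for any integer-valued symmetric submodular function that vanishes on the empty set. They use $2^{O(k^2)}n^6\log n$ steps and evaluations. Draw random weights, compute A from $O(n^2d^2)$ evaluations of F, and apply their algorithm to h for increasing k. Corollary 1 and Lemma 3 give the following.

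**Corollary 2** *Let $\phi$ be rational, with unknown tree rank R, and suppose that F can be evaluated exactly at chosen weights. With probability at least $1-\delta$, an exact tree factorization with real potentials and hidden variables of at most $2^{16(R-1)^2}$ values can be found. The time is $2^{O(R^2)}$ times a fixed polynomial in n, d, $\log(1/\delta)$ and the bit length of the evaluations.*

The tree itself can also be extracted from observed cases. Suppose that cases are drawn independently from $P_a$ at generic weights. Let $\gamma>0$ be a known lower bound on the nonzero singular values of all submatrices of the blocks of A. By Hoeffding's inequality, $O(n^2d^2\gamma^{-2}\log(nd/\delta))$ cases estimate every entry within $\gamma/(3nd)$, with probability at least $1-\delta$. Counting singular values above $\gamma/2$ then gives every required rank exactly. Since $\gamma$ may be exponentially small, this is not a polynomial sample bound in general.

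## Limits of Inference and Extraction

A factorization computes F by sums and products. One might hope that other message passing schemes handle CPTs of unbounded tree rank with bounded messages. Theorem 2 excludes this for all smooth schemes.

A *smooth scheme* on a tree has a processor at each node. Initially, each leaf knows the weights of its variable. In a fixed order, processors send real numbers to their neighbors. Each number is a twice continuously differentiable function of what the sender knows. The root finally computes $F(a)$ by such a function. The *load* is the largest count of numbers that cross one link, in both directions together.

**Theorem 4** *If a tree has a smooth scheme of load t that is correct on a nonempty open set of positive weights, then its rank is at most $2^{16t^2}$. Hence, for any family of CPTs, the following are equivalent.*

1. *The tree rank is bounded.*
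2. *The pairwise width at generic weights is bounded.*
3. *There are smooth schemes of bounded load.*

Proof: Fix a non-root node X. Let y list its weights and x list the other weights. We show that $h(X)\le t$, which is the Hessian bound of Abelson (1980).

We may let the root output $g=\log F$. Write each number that leaves the subtree of X as $\beta_s(y,\mu)$, where $\mu$ lists the numbers that previously entered it. Let $\lambda_s(x,y)$ be the derivative of the output with respect to an additive perturbation of that outgoing number, with all later numbers recomputed. The chain rule gives

$$\nabla_yg=\sum_s\lambda_s\,\nabla_y\beta_s(y,\mu),$$

where $\mu$ is held fixed on the right. The right side depends on x only through the entering numbers and the $\lambda_s$. There are at most t of these, and they are continuously differentiable. Hence the mixed Hessian has rank at most t. The open set contains generic weights, so Theorem 2 gives $r(X)\le2^{16t^2}$.

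Conversely, the factorization in Lemma 3 computes F by sending $r(X)$ numbers from each node X to its parent. Corollary 1 completes the equivalence. □

Theorem 3 and Corollary 2 guarantee only a rank exponential in a power of R. The next theorem shows that a superpolynomial loss is necessary for such running times.

**Theorem 5** *Fix an integer $c\ge1$. Unless FPT = W[1], no deterministic algorithm takes the list of nonzero entries of a rational $\phi$ and returns a tree of rank at most $R^c$ in time $f(R)$ times a polynomial, with f computable. A randomized algorithm with this guarantee would give randomized fixed-parameter algorithms for W[1].*

Proof: Put $D=5c+1$. Consider constraint systems on $\nu$ unknowns, in which each constraint specifies the allowed pairs of values of two unknowns. For fixed D, Guruswami, Ren, and Sandeep (2024) prove that it is W[1]-hard, with parameter $\nu$, to distinguish the following cases.

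(a) The system is satisfiable.

(b) There is no way to give each unknown a list of fewer than D values so that each constraint allows some pair from its two lists.

We may assume that the values are integers and that there are m constraints, where $1\le m\le\nu^2$, each allowing some pair.

*Construction.* Let $L=3mD$. We build a multigraph in which each edge has a class in $\{0,\dots,\nu\}$ and an integer value. Take vertices $S_{ij}$ and $T_{ij}$ for $1\le i,j\le L$. *Row* i is the path $S_{i1},\dots,S_{iL}$, whose edges have class 0 and value i. *Column* j is the path $T_{1j},\dots,T_{Lj}$, whose edges have class 0 and value $L+j$.

Assign each constraint to 3D columns. If column j has the constraint on unknowns u and v, join each $S_{ij}$ to $T_{ij}$ by a new *choice path*. It has one step for each allowed pair $(\alpha,\beta)$. The step consists of two parallel edges, one of class u and value $\alpha$, and the other of class v and value $\beta$. Every vertex has degree at most four.

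Put $E=2L^2+1$ and $K=(\nu+1)4^D(E+1)^2$. Each vertex is a variable, whose value assigns a symbol in $\{0,\dots,K\}$ to each incident edge. Define $\phi=\sum_{u=0}^\nu\phi_u$ as follows. The entry of $\phi_u$ is zero unless the two ends of every edge agree and the nonzero symbols lie on exactly D edges, all of class u. In that case, it is the squared Vandermonde determinant of the values of these edges. The number of nonzero entries is polynomial in K and the size of the graph. Dividing by the largest entry turns $\phi$ into a CPT.

*Case (a).* Fix a solution, and mark the step of each choice path that agrees with it. Order the vertices as follows. Row by row, list each $S_{ij}$ followed by the inner vertices of its choice path up to the marked step. Then, column by column, list the remaining inner vertices of each path followed by $T_{ij}$.

A prefix of this order cuts at most one edge of class 0 and at most one step of each choice path. All cut steps but at most one are marked. Hence it cuts at most E edges, with at most two distinct values in any class.

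Split $\phi_u$ into terms according to the symbols on the cut edges. A repeated value makes the determinant zero, so at most $(1+EK)^2$ terms are nonzero. Within a term, the agreement and class conditions separate between the two sides. By Laplace expansion, the determinant is an inner product of dimension $2^D$ between the two sides, with one coordinate for each set of its rows. Its square has rank at most $4^D$. Thus each prefix has rank at most

$$(\nu+1)4^D(1+EK)^2\le K^3.$$

Each singleton has rank at most $(K+1)^4\le K^5$. The prefixes and singletons form a tree, so $R\le K^5$.

*Case (b).* Every tree has a node X that contains between one third and two thirds of the $S_{ij}$. Suppose that the edges cut by X have fewer than D distinct values in each class. Then fewer than D rows and columns are cut. Since $DL\le L^2/3$, some row lies inside X and another lies outside X.

Each constraint has an uncut column, and one of these two rows lies on the opposite side from it. The choice path between them is cut, and the cut step supplies an allowed pair. The cut values therefore give lists that contradict (b).

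Hence X cuts D edges of one class with distinct values. Let their ends range over the nonzero symbols, and set all other symbols to zero. This gives a diagonal submatrix of order $K^D$ with positive diagonal. So $R\ge K^D>(K^5)^c$.

*Decision.* We may take f to be nondecreasing. Run the supposed algorithm for the time allowed when $R\le K^5$. If it returns a tree, compute its rank from the list of nonzero entries. Accept if the rank is at most $K^{5c}$. This distinguishes (a) from (b) in fixed-parameter time, since K is bounded by a function of $\nu$. □

## Remarks

For NATs, a uniform block of pairwise interactions identifies a bipartition of the model. We have shown that a principle of the same kind holds for every CPT. Under generic priors, a block of bounded rank forces bounded rank on the entire table. A single pairwise matrix thus determines tree rank within the bounds of Corollary 1, and yields a tree of correspondingly bounded rank in polynomial time.

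Several questions remain. The best exponent in Theorem 2 lies between h and $16h^2$, and we know of no table with $r>2^h$. Our constants are far too large to serve as practical estimates, and the algorithms have not been evaluated experimentally. The guarantees also concern exact rank, and the factorizations may use negative potentials. A version of Theorem 2 for approximate rank would extend the method to lossy compression and could remove the dependence on $\gamma$ when interactions are estimated from data.
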